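# Robust Sparse Mean Estimation Across Machines: Tight Communication Bounds via Incremental Planting

Claude

*Autonomous unpublished manuscript*

## Abstract

We study robust estimation of a $k$-sparse mean in $\mathbb R^d$ when $n$ samples are spread over machines that hold $b$ samples each. On clean data the machines can aggregate locally, and the communication needed falls in proportion to $b$. We prove that an $\epsilon$-fraction of outliers removes this benefit. When $d$ exceeds a fixed power of $k$ and $\epsilon n$, the optimal error costs $\tilde\Theta(kd)$ bits for every $b$ between $1/\epsilon$ and $k/\epsilon$, up to logarithmic factors. Just above this range, one machine can solve the problem alone and $\tilde O(k)$ bits suffice. If the nonzero entries have signal-to-noise ratio at least $\rho$, then $\min\{k,\rho^{-2}\}$ replaces $k$ in both the $\tilde\Theta(kd)$ bound and its range.

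The lower bounds are unconditional and allow any number of rounds and unlimited local computation. For sparse PCA, the same method shows that the communication cost drops by a factor of about $b$ at the conjectured computational threshold $n\approx k^2$. Our proof plants the support one coordinate at a time and tracks what the transcript reveals about which samples are outliers.

## 1 Introduction

Robustness and sparsity are each cheap when taken alone. A sparse mean can be estimated by thresholding an average, and a dense mean can be estimated robustly by a few rounds of filtering. Their combination is harder. About $k/\epsilon$ samples suffice statistically, yet the known efficient estimators for heavy-tailed data use at least $k^2/\epsilon$ [DKLP22], and a quadratic dependence on $k$ is believed to be necessary [DKS17, BB20].

Ma, Chen, He, Fattahi and Hu [MCH+23] found a setting in which this difficulty disappears. If every nonzero entry of the mean is at least a large multiple of $\sqrt\epsilon$, the support can be read off from $O(\log d)$ block averages. A summary of $\tilde O(d)$ numbers then replaces the raw data in the only high-dimensional step. We ask whether any comparable summary exists for weaker signals, and we measure its size by communication.

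**Definition 1.1 (Strong contamination).** Draw $n$ independent samples from a distribution $\mathbb P$. An adversary who sees them all overwrites at most $\epsilon n$ of them with arbitrary vectors.

**Definition 1.2 (Protocol).** The corrupted samples are split, in order, among machines that hold $b$ samples each. The machines take turns writing bits on a public board, whose contents determine who writes next. They may use shared randomness, drawn after the corruption, and unlimited computation. The output is a function of the board and the shared randomness. The cost $L$ is the maximum number of bits written.

> *If each machine holds almost enough samples to solve the problem alone, can the machines finish it by exchanging a few vectors?*

For clean data they can. We show that with outliers they cannot.

- **Local aggregation stops helping.** The optimal error costs $\tilde\Theta(kd)$ bits throughout $1/\epsilon\le b\le k/(\epsilon\,\mathrm{polylog}\,d)$. At the top of this range, robustness multiplies the communication by $\tilde\Omega(k)$. Collecting more data, up to a small power of $d$, does not help.
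- **The price of a weak signal.** If the nonzero entries have magnitude at least $\rho\sqrt\epsilon$, the cost is $\tilde\Theta(sd)$ with $s=\min\{k,\lfloor\rho^{-2}\rfloor\}$. Until a single machine can locate the support, near-linear communication therefore requires the condition of [MCH+23], up to logarithmic factors.
- **An unconditional transition at $k^2$ samples.** For sparse PCA, sending raw samples is optimal below the conjectured computational threshold. Above it, about $b$ times fewer bits suffice.

| Data | Samples per machine | Bits for error $O(\sqrt\epsilon)$ |
|---|---|---|
| Clean (lower bound for Gaussians in [BGM+16]) | $b\ll k/\epsilon$ | $\tilde\Theta(kd/(\epsilon b))$ |
| Corrupted (this paper) | $1/\epsilon\le b\ll k/\epsilon$ | $\tilde\Theta(kd)$ |
| Corrupted, signal-to-noise ratio $\rho$ (this paper) | $1/\epsilon\le b\ll s/\epsilon$ | $\tilde\Theta(sd)$ |
| Corrupted | $b\gg k/\epsilon$ | $\tilde O(k)$ |

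*Table 1. Communication for sparse mean estimation. Here $\ll$ and $\gg$ denote polylogarithmic gaps. Our lower bounds assume $k,\epsilon n\le d^{1/25}$.*

Our results have two limits. They need a large dimension, with an exponent that we have not optimized. They also concern communication only, and do not prove the conjectured lower bound on running time.

## 2 Related Work

**Robust sparse estimation.** Efficient estimators began with [BDLS17], were extended to heavy tails in [DKLP22], and were accelerated in [Pen24, IP26]. Evidence for the $k^2$ barrier comes from statistical queries [DKS17] and reductions [BB20], following the planted clique reduction for sparse PCA [BR13]. Our hard instance, in which the outliers cancel the mean, is a two-point version of the instances used there. Our upper bounds use median-of-means estimators [LM19, Dep20] and the two-stage design of [MCH+23].

**Communication and memory.** Clean distributed mean estimation is well understood [ZDJW13, BGM+16], and the bounds there decay as $1/b$. Dagan and Shamir [DS18] treat one correlated pair of coordinates when the correlation is polynomially small in $d$ and $b$ is much larger than $d$. Dudeja and Hsu [DH22] treat tensor PCA and dense non-Gaussian component analysis.

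In the streaming model, Garg et al. [GHPS26] bound the product of memory and sample size for sparse PCA by roughly $d^{0.99}/k$ from below. The closest work is the recent preprint [MST27], which obtains memory bounds of order $kd$ for sparse non-Gaussian component analysis. Memory bounds do not directly give our result. Our machines compute freely on nearly $kd$ numbers each, so a streaming simulation of one machine already uses nearly that much memory.

**Tools.** Adding one variable at a time is the cavity method of statistical physics [MPV87]. The pinning lemma is due to Montanari [Mon08] and Raghavendra and Tan [RT12]. Their combination with the rectangle property of protocols is, to our knowledge, new.

**Notation.** Logarithms are natural and $\ell=\log d$. The notation $\tilde O$ hides powers of $\log(d/\epsilon)$. The constants $c,C>0$ may change between occurrences, and $d$ is always sufficiently large. We write $\mathrm{KL}$, $\mathrm{TV}$ and $I$ for relative entropy, total variation and mutual information.

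## 3 Overview of Our Approach

All our lower bounds come from the following testing problem.

**Definition 3.1 (Planted models).** Let $\nu_1$ be a mean-zero law on $[-\theta,\theta]$, and let $S\subset[d]$ be a uniformly random set of size $k$. Each sample has its own independent latent value $z\sim\nu_1$.

- In the *sign model*, the coordinates are conditionally independent signs with mean $z$ on $S$ and mean $0$ elsewhere.
- In the *Gaussian model*, $\nu_1$ is symmetric and the sample is drawn from $N(z\mathbf 1_S,I)$.

The *null* distribution is obtained by taking $S=\emptyset$.

In robust estimation, $z$ records whether a sample is an outlier, and $\theta^2\asymp1/k$. A few raw samples then distinguish any fixed $S$ from the null. Any argument that compares a fixed $S$ with the null therefore stops at $\tilde O(d)$ bits. We must show that the mixture over $S$ is close to the null even though its components are far from it.

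**Incremental planting.** Call the values of one coordinate across all samples a *column*. We plant the $k$ columns one at a time. Let $Q$ be the information that the transcript and the locations planted so far give about the latent values. We prove two statements.

1. While $Q\ll\theta^{-2}$, planting one more random column changes the likelihood by at most a constant factor. On average over its location, it changes almost nothing.
2. As long as this holds, each new column raises $Q$ by about $\theta^2L/d$, because a random column receives only $L/d$ bits of the transcript.

Hence $Q$ stays small for all $k$ steps if $L\ll d/(k\theta^4)$.

**Making a column look fresh.** The first statement is easy for a column that the protocol has never seen. The protocol has seen every column, however, and a message can correlate a column with the latent values. We remove this correlation by revealing a random number of random null columns. The likelihood ratio of the next column then becomes a function from a class of small complexity. On that class, the remaining columns behave like fresh draws.

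## 4 Main Result

### 4.1 Robust Sparse Mean Estimation

For $\rho\in[0,1]$, let $\mathcal P$ be the class of distributions on $\mathbb R^d$ such that:

- the covariance is at most $I$, and $\mathbb E|X_i-\mu_i|^3\le\epsilon^{-1/2}$ for every $i$;
- the mean $\mu$ has at most $k$ nonzero entries, each of magnitude between $\rho\sqrt\epsilon$ and $d$.

The moment conditions are those of [MCH+23]. The upper limit $d$ only makes the answer finitely representable. Put $s=\min\{k,\lfloor\rho^{-2}\rfloor\}$, with $s=k$ when $\rho=0$. A protocol *has error $r$* if $\|\hat\mu-\mu\|_2\le r$ with probability at least $2/3$, for every distribution in the class and every adversary.

**Theorem 4.1 (Lower bound).** *For every $A\ge1$ there are $c,d_0>0$ with the following property. Let $d\ge d_0$, $\epsilon\le(6A)^{-2}$, $s\ge\ell^5$ and $k,\epsilon n\le d^{1/25}$. If $b\le cs/(\epsilon\ell^3)$, then every protocol with error $A\sqrt\epsilon$ on $\mathcal P$ has cost*
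$$L\ge c\,sd/\ell^2.$$

**Theorem 4.2 (Upper bounds).** *Let $\epsilon\le10^{-4}$, $k^2\le d$, $b\ge1/\epsilon$ and $n\ge Ck\ell/\epsilon$. Error $O(\sqrt\epsilon)$ on $\mathcal P$ is attainable with:*

1. *$\tilde O(sd)$ bits;*
2. *$\tilde O(k^2)$ bits if $b\ge Cs\ell/\epsilon$, and $\tilde O(k)$ bits if $b\ge Ck\ell/\epsilon$;*
3. *$\tilde O(d+kd/(\epsilon b))$ bits if no sample is corrupted.*

Heavy tails are not the source of the difficulty.

**Corollary 4.3 (Gaussian inliers).** *Fix $\epsilon\in(0,1/2)$ and $r>0$. There are $c,d_0>0$ such that the following holds when $d\ge d_0$, $k\ge\ell^5$, $k,n\le d^{1/25}$ and $b\le ck/\ell^4$. Every protocol with error $r$ on the distributions $N(\mu,I)$ with $k$-sparse $\mu$ has cost at least $ckd/\ell^4$.*

**Comparison to the existing results.** The lower bound for clean Gaussian data is of order $kd/(\epsilon b)$ [BGM+16]. It falls to $\tilde O(d)$ as $b$ approaches $k/\epsilon$, whereas Theorem 4.1 does not decay with $b$. For example, when $\rho=0$ and $n=\tilde\Theta(k/\epsilon)$, splitting the data among only polylogarithmically many machines already forces $\tilde\Omega(kd)$ bits. This is the cost of transmitting all the block averages.

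### 4.2 Sparse PCA and the General Bound

In sparse PCA, we test $N(0,I)$ against $N(0,I+\frac\lambda k\mathbf 1_S\mathbf 1_S^\top)$ for a random $k$-set $S$. Each error probability must be at most $1/3$.

**Theorem 4.4 (Sparse PCA).** *Let $\lambda\le1$, $k/\lambda\le d^{1/40}$ and $1\le b\le ck/(\lambda\ell^4)$.*

1. *If $n\le ck^2/(\lambda^2\ell^3)$, every test costs at least $ckd/(\lambda^2\ell^4)$ bits.*
2. *If $n\ge Ck\ell/\lambda^2$, then $\tilde O(kd/\lambda^2)$ bits suffice.*
3. *If $n\ge Ck^2\ell/\lambda^2$, then $\tilde O(kd/(\lambda^2b))$ bits suffice.*

The lower bounds above all follow from the next theorem.

**Theorem 4.5 (Planted models).** *Let $k,n,\theta^{-2}\le d^{1/20}$ and $\theta^2\le c/\ell^3$. Suppose each machine holds at most $c/(\theta^2\ell^3)$ of the $n$ samples. In the Gaussian model, suppose also that $n\le c/(\theta^4\ell)$. For a protocol of cost $L$, put*
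$$\Delta=C\ell^2\left(\frac{k\theta^4L}{d}+d^{-1/20}\right).$$
*The planted and null laws of the transcript, together with the shared randomness, are within total variation $\Delta$. Moreover, any set of at most $\sqrt d$ coordinates computed from them contains $k/10$ or more elements of $S$ with probability at most $\Delta$.*

The sign model has no restriction $n\lesssim\theta^{-4}$, because each of its coordinates has exactly the null marginal. This is why extra data helps in Theorem 4.4 but not in Theorem 4.1.

## 5 Proofs

Section 5.2 proves an abstract version of Theorem 4.5, and Section 5.3 checks its hypotheses. Section 5.4 derives the lower bounds of Section 4. The upper bounds are proved in Appendix A.

### 5.1 Preliminaries

We use the chain rule and convexity of relative entropy, Pinsker's inequality $\mathrm{TV}^2\le\mathrm{KL}/2$, and the fact that squared Hellinger distance $\int(\sqrt f-1)^2$ is at most $\mathrm{KL}\le\chi^2$. We also use *superadditivity*: relative to a product measure, the relative entropy of a joint law is at least the sum of those of its marginals.

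**Lemma 5.1 (Bernstein's inequality [Ver18]).** *Let $Y_p$ be independent and centered, with $|Y_p|\le M$ and total variance $\sigma^2$. Then*
$$\Pr\Big(\sum_pY_p>t\Big)\le\exp\Big(-\frac{t^2/2}{\sigma^2+Mt/3}\Big).$$

**Lemma 5.2 (Rademacher averages [LT91, Ver18]).** *For $M$ independent points $Y_i$ with a common law and independent uniform signs $\sigma_i$, let $\mathfrak R(\mathcal H)=\mathbb E\sup_{F\in\mathcal H}M^{-1}\sum_i\sigma_iF(Y_i)$.*

1. *Indicators of a class of VC dimension $V$ have $\mathfrak R\le C\sqrt{V/M}$.*
2. *The average $\mathfrak R$ is subadditive over sums of classes and is not increased by taking mixtures. Composition with a fixed $H$-Lipschitz function multiplies it by at most $H$.*
3. *If $|F|\le B$ on $\mathcal H$, the expected maximal deviation between empirical and true means is at most $C(\mathfrak R(\mathcal H)+B/\sqrt M)$.*

**Lemma 5.3 (Entropic Brascamp–Lieb inequality [CC09]).** *Let $u_1,\dots,u_M\in\mathbb R^b$ be unit vectors with $M^{-1}\sum_iu_iu_i^\top=I/b$. For a law $\omega$ on $\mathbb R^b$, let $\omega_u$ be its marginal in direction $u$. Then*
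$$\frac1M\sum_i\mathrm{KL}\big(\omega_{u_i}\,\|\,N(0,1)\big)\le\frac1b\,\mathrm{KL}\big(\omega\,\|\,N(0,I)\big).$$

### 5.2 Incremental Planting

There are $m$ machines. Machine $p$ holds vectors $X_{p,1},\dots,X_{p,d}\in\mathbb R^b$ and has an unobserved latent vector $z_p$. The $z_p$ are independent with law $\nu$.

Under the null, all $X_{p,i}$ are independent with law $\gamma$. Under the planted law they are independent given $S$ and the latent vectors, and $X_{p,i}$ has density $K(z_p,\cdot)$ relative to $\gamma$ for $i\in S$. Put $\kappa=1/(400\ell)$. We assume the following for some $\alpha,\beta\in(0,1]$.

- **(K1)** Each $K(\zeta,\cdot)$ is a probability density with $|K-1|\le\kappa$, and is a nondecreasing function of a linear form.
- **(K2)** For every law $\omega$,
$$\int\Big(\int K(\zeta,y)\,\omega(dy)-1\Big)^2\nu(d\zeta)\le\alpha\,\mathrm{KL}(\omega\|\gamma)+\frac1d.$$
- **(K3)** For every law $\pi$,
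$$\int\Big(\int K(\zeta,y)\,\pi(d\zeta)-1\Big)^2\gamma(dy)\le\beta\,\mathrm{KL}(\pi\|\nu)+\frac\kappa m.$$

**Proposition 5.4.** *If $k,m,b\le d^{1/20}$, both conclusions of Theorem 4.5 hold in this model with*
$$\Delta=C\ell\,(k\alpha\beta L/d+d^{-1/20}).$$

We fix the randomness of the protocol. The transcript $\Pi$ then takes at most $2^L$ values. The preimage of each value is a product set across machines, which is the rectangle property.

**The hybrids.** Let $N=\lfloor d/4\rfloor$. Choose distinct indices $u_1,\dots,u_N,v_1,\dots,v_k$ uniformly from $[d]$, and independently choose $T$ uniformly from $\{0,\dots,N-1\}$. Write $X_i=(X_{p,i})_{p\le m}$ for column $i$, and $z=(z_p)_{p\le m}$.

Under $\mathbb P_0$ the data are null and independent of $z$, $T$ and the indices. Define $\mathbb P_a$ by
$$\frac{d\mathbb P_a}{d\mathbb P_0}=\prod_{j\le a}\prod_{p\le m}K(z_p,X_{p,v_j}).$$
These measures are mutually absolutely continuous, and $\mathbb P_k$ is the planted law. Set
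$$U=(\Pi,T,u_1,X_{u_1},\dots,u_T,X_{u_T}),\qquad\mathcal F_a=\sigma(U,v_1,\dots,v_a).$$
Let $\pi_{p,a}$ be the $\mathbb P_a$-law of $z_p$ given $\mathcal F_a$. Our potential and its threshold are
$$Q_a=\sum_p\mathrm{KL}(\pi_{p,a}\|\nu),\qquad q=\kappa/\beta.$$
Note that $\pi_{p,0}=\nu$, so $Q_0=0$.

**One step.** Fix $a\in[k]$. Unless marked otherwise, probabilities and expectations now refer to $\mathbb P_{a-1}$. Write
$$\pi_p=\pi_{p,a-1},\qquad x=(x_1,\dots,x_m)=X_{v_a},\qquad R=[d]\setminus\{u_1,\dots,u_T,v_1,\dots,v_{a-1}\}.$$
Then $|R|\ge d/2$, and the construction gives three facts.

- **(F1)** Given $(\mathcal F_{a-1},z,X)$, the index $v_a$ is uniform on $R$. In particular, $z_p$ has law $\pi_p$ given $\mathcal F_a$.
- **(F2)** Given $(T,u_{\le T},v_{<a})$, the columns in $R$ are independent with law $\gamma^m$, and are independent of the other columns.
- **(F3)** Given $\mathcal F_a$, the pairs $(z_p,(X_{p,i})_{i\le d})$ are independent across $p$. Indeed, they are independent given the indices, and revealing columns or conditioning on a rectangle preserves independence.

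Define
$$\varphi_p(z_p)=\mathbb E[K(z_p,x_p)\mid\mathcal F_a,z_p],\qquad r_p=\int\varphi_p\,d\pi_p.$$
Both lie in $[1-\kappa,1+\kappa]$. By (F3), the density of $\mathbb P_a$ relative to $\mathbb P_{a-1}$ equals
$$r=\prod_pr_p\ \text{ on }\mathcal F_a,\qquad\Lambda_p=\varphi_p(z_p)\prod_{p'\ne p}r_{p'}\ \text{ on }\sigma(\mathcal F_a,z_p).\tag{1}$$
Thus $d\pi_{p,a}/d\pi_p=\varphi_p/r_p$. Iterating gives
$$\big|\log(d\pi_{p,a}/d\nu)\big|\le k.\tag{2}$$

Let $\omega$ be the law of $x$ given $\mathcal F_a$. By (F3), it is the product of its marginals $\omega_p$. Let $\bar\omega$ be the law of $x$ given only $(U,v_a)$, with marginals $\bar\omega_p$. Put
$$g_p(\zeta)=\int K(\zeta,\cdot)\,d\omega_p,\qquad\bar g_p(\zeta)=\int K(\zeta,\cdot)\,d\bar\omega_p.$$

**Lemma 5.5 (Pinning).** *Let $\Theta=(z,v_{<a})$ and $\eta=k(\ell+m)/N$. Then $I(\Theta;v_a,x\mid U)\le\eta$. Consequently,*
$$\mathbb E\big(\varphi_p(z_p)-g_p(z_p)\big)^2\le\eta,\qquad\mathbb E\big(\varphi_p(z_p)-\bar g_p(z_p)\big)^2\le\eta.$$

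*Proof.* Let $Y_t=(u_t,X_{u_t})$. For fixed $t$, the tuples $(\Theta,X,u_{\le t},v_a)$ and $(\Theta,X,u_{\le t},u_{t+1})$ have the same law. By the chain rule,
$$I(\Theta;v_a,x\mid U)=\frac1N\sum_{t=0}^{N-1}I(\Theta;Y_{t+1}\mid\Pi,Y_{\le t})\le\frac1N\,I(\Theta;X,u_{\le N}).$$
The indices $v_{<a}$ contribute at most their entropy $k\ell$ to the last term. Given $v_{<a}$, the vector $z$ contributes at most $km\log(1+\kappa)\le km$, since the conditional density of $X$ is at most $(1+\kappa)^{km}$. This proves the first claim.

It follows that $I(x;z_p\mid\mathcal F_a)$ and $I(x;z_p,v_{<a}\mid U,v_a)$ are both at most $\eta$. The remaining claims follow from Pinsker's inequality and $|K-1|\le\kappa$. ∎

The next lemma makes the first statement of Section 3 precise. Put $\delta=d^{-1/5}$.

**Lemma 5.6 (One more column is invisible).** *There is an event $B_a\in\mathcal F_a$ on which $r\le e^2$, with the following property. For any $p$, let $f$ be $\sigma(\mathcal F_{a-1},z_p)$-measurable, with $|f|\le1$ and $f=0$ outside $\{Q_{a-1}\le q\}$. Then*
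$$\big|\mathbb E_a[f\mathbf 1_{B_a}]-\mathbb E_{a-1}[f]\big|\le\delta.$$

*Proof.* Let $G=\{Q_{a-1}\le q\}$ and $t_p=\int K(\zeta,\cdot)\,\pi_p(d\zeta)$. For $y=(y_1,\dots,y_m)$, define
$$W(y)=\sum_p\big(t_p(y_p)^2-1\big),\qquad\psi=(W-1)_+,$$
$$h_{p,\zeta}(y)=K(\zeta,y_p)\prod_{p'\ne p}t_{p'}(y_{p'}),\qquad\bar h_{p,\zeta}=\min\{h_{p,\zeta},6\}.$$
These functions are determined by $\mathcal F_{a-1}$.

*Step 1: the cap at 6 costs little.* We have $h_{p,\zeta}\le2\prod_{p'}t_{p'}\le2e^{W/2}$, so $h_{p,\zeta}>6$ implies $\psi>1$. Let $\xi$ be any product law with $\int\psi\,d\xi\le1$. Then
$$\int\prod_pt_p^2\,d\xi=\prod_p\int t_p^2\,d\xi_p\le\exp\Big(\int W\,d\xi\Big)\le e^2.\tag{3}$$
By the Cauchy–Schwarz and Markov inequalities,
$$\int(h_{p,\zeta}-\bar h_{p,\zeta})\,d\xi\le6\Big(\int\psi\,d\xi\Big)^{1/2}.\tag{4}$$

*Step 2: a fresh column.* On $G$, condition (K3) gives
$$V:=\sum_p\int(t_p-1)^2\,d\gamma\le2\kappa.$$
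Under $\gamma^m$, the variable $W$ has mean $V$ and variance at most $9V$. Its independent summands are bounded by $3\kappa$ in absolute value. Lemma 5.1 with $t=1/2$ gives
$$\gamma^m(W>1)\le e^{-1/(152\kappa)}\le d^{-2}.$$
Since $\psi\le m$ and $\int h_{p,\zeta}\,d\gamma^m=1$, we obtain from (4) that on $G$,
$$\int\psi\,d\gamma^m\le\frac1d,\qquad\Big|\int\bar h_{p,\zeta}\,d\gamma^m-1\Big|\le\frac6{\sqrt d}.\tag{5}$$

*Step 3: the unused columns look fresh.* Let $\mathcal H$ consist of all functions
$$\Big(\sum_p\big(f_p(y_p)^2-1\big)-1\Big)_+\qquad\text{and}\qquad\min\Big\{\exp\sum_p\log f_p(y_p),\,6\Big\},$$
where each $f_p$ is a mixture of the functions $K(\zeta,\cdot)$. This class is not random, and it contains $\psi$ and every $\bar h_{p,\zeta}$.

By (K1), each $f_p$ equals $1-\kappa$ plus $2\kappa$ times a mixture of indicators of halfspaces in $\mathbb R^b$. The square and the logarithm are $O(1)$-Lipschitz on the range of $f_p$, and the two outer functions are $O(1)$-Lipschitz on $\mathbb R$. Lemma 5.2 and (F2) therefore show that
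$$D=\sup_{F\in\mathcal H}\Big|\frac1{|R|}\sum_{i\in R}F(X_i)-\int F\,d\gamma^m\Big|\qquad\text{satisfies}\qquad\mathbb ED\le Cm\sqrt{b/d}.$$
By (F1), every $F\in\mathcal H$ determined by $\mathcal F_{a-1}$ obeys
$$\Big|\mathbb E\Big[\int F\,d\omega\,\Big|\,\mathcal F_{a-1}\Big]-\int F\,d\gamma^m\Big|\le\mathbb E[D\mid\mathcal F_{a-1}].\tag{6}$$
In particular, (5) gives
$$\mathbb E\Big[\mathbf 1_G\int\psi\,d\omega\Big]\le\varepsilon_1:=\frac1d+Cm\sqrt{b/d}.$$

*Step 4: comparison with the true likelihood ratio.* Put
$$\Gamma=\sum_p\int|\varphi_p-g_p|\,d\pi_p,\qquad B_a=\Big\{\int\psi\,d\omega\le1,\ \Gamma\le\tfrac12\Big\}.$$
Lemma 5.5 gives $\mathbb E\Gamma\le m\sqrt\eta$. Hence $\mathbb P(G\setminus B_a)\le\varepsilon_1+2m\sqrt\eta$.

Let $r'_p=\int g_p\,d\pi_p=\int t_p\,d\omega_p$. Then $\sum_p|\log r_p-\log r'_p|\le2\Gamma$. On $B_a$, inequality (3) gives $\prod_pr'_p\le e$, and therefore $r\le e^2$.

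Next, since $\omega$ is a product law,
$$\int h_{p,z_p}\,d\omega=g_p(z_p)\prod_{p'\ne p}r'_{p'}.$$
On $B_a$, this number and $\Lambda_p$ are both at most $15$. Their logarithms differ by at most $2\Gamma+2|\varphi_p(z_p)-g_p(z_p)|$. With $\bar\Lambda_p=\int\bar h_{p,z_p}\,d\omega$, inequality (4) now yields
$$|\mathbf 1_{B_a}\Lambda_p-\bar\Lambda_p|\le6\cdot\mathbf 1_{B_a^c}+30\,\Gamma+30\,|\varphi_p(z_p)-g_p(z_p)|+6\Big(\int\psi\,d\omega\Big)^{1/2}.$$
The expectation of the right side on $G$ is at most $C(\sqrt{\varepsilon_1}+m\sqrt\eta)$.

Finally, $v_a$ and $z_p$ are independent given $\mathcal F_{a-1}$. We may therefore hold $\zeta=z_p$ fixed in (6) and use (5). On $G$, this gives
$$\big|\mathbb E[\bar\Lambda_p\mid\mathcal F_{a-1},z_p]-1\big|\le\mathbb E[D\mid\mathcal F_{a-1}]+6/\sqrt d.$$
By (1), $\mathbb E_a[f\mathbf 1_{B_a}]=\mathbb E[f\mathbf 1_{B_a}\Lambda_p]$. The difference in the lemma is thus at most $C(\sqrt{\varepsilon_1}+m\sqrt\eta)$. Since $k,m,b\le d^{1/20}$, this is $O(d^{-17/80})\le\delta$. ∎

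Define the good events by
$$G_0=\Omega,\qquad G'_a=G_{a-1}\cap B_a,\qquad G_a=G'_a\cap\{Q_a\le q\}.$$
Let $f$ be any function of $(U,z_p)$ with values in $[0,1]$. Applying Lemma 5.6 to $f\mathbf 1_{G_{j-1}}$ at steps $j=a,\dots,1$ gives
$$\mathbb E_a[f\mathbf 1_{G_a}]\le\mathbb E_0[f]+a\delta.\tag{7}$$
We use this to bound the growth of the potential.

**Lemma 5.7 (One more column reveals little).**
$$\mathbb E_a[\mathbf 1_{G'_a}Q_a]\le\mathbb E_{a-1}[\mathbf 1_{G_{a-1}}Q_{a-1}]+60\,\alpha L/d+Cmk\delta.$$

*Proof.* The left side equals
$$\sum_p\mathbb E_a\Big[\mathbf 1_{G'_a}\log\frac{d\pi_p}{d\nu}(z_p)\Big]+\sum_p\mathbb E_a\big[\mathbf 1_{G'_a}\mathrm{KL}(\pi_{p,a}\|\pi_p)\big].$$
By (2) and Lemma 5.6, the first sum is at most $\mathbb E_{a-1}[\mathbf 1_{G_{a-1}}Q_{a-1}]+mk\delta$.

For the second sum, note that
$$\mathrm{KL}(\pi_{p,a}\|\pi_p)\le\frac{\mathrm{Var}_{\pi_p}(\varphi_p)}{r_p^2}\le2\int(\varphi_p-1)^2\,d\pi_p.$$
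We change measure using $r\le e^2$ and apply Lemma 5.5. The $p$-th term is then at most
$$30\,\mathbb E\big[\mathbf 1_{G_{a-1}}(\bar g_p(z_p)-1)^2\big]+30\eta.$$
The function $\bar g_p$ is determined by $(U,v_a)$, while $G_{a-1}$ and $z_p$ are determined by $(U,\Theta)$. Set
$$f_p(U,\zeta)=\mathbb E\big[(\bar g_p(\zeta)-1)^2\mid U\big]\in[0,1].$$
Since $I(v_a;\Theta\mid U)\le\eta$, Pinsker's inequality gives
$$\mathbb E\big[\mathbf 1_{G_{a-1}}(\bar g_p(z_p)-1)^2\big]\le\mathbb E\big[\mathbf 1_{G_{a-1}}f_p(U,z_p)\big]+\sqrt\eta.\tag{8}$$
By (K2), superadditivity over machines, and convexity,
$$\sum_p\int f_p(U,\cdot)\,d\nu\le\alpha\,\mathbb E[\mathrm{KL}(\bar\omega\|\gamma^m)\mid U]+\frac md\le\alpha\,\mathbb E[\mathrm{KL}(\omega\|\gamma^m)\mid U]+\frac md.\tag{9}$$

We now use the length of the transcript. Let $e^{-J}$ be the conditional probability of the observed transcript given $(T,u_{\le T},X_{u_{\le T}},v_{<a})$. By (F2), the joint law of the columns in $R$ given $\mathcal F_{a-1}$ has density at most $e^J$ relative to their null law. Superadditivity over columns and (F1) give
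$$\mathbb E[\mathrm{KL}(\omega\|\gamma^m)\mid\mathcal F_{a-1}]\le J/|R|\le2J/d.$$
There are at most $2^L$ transcripts, so $\mathbb Ee^J\le2^L$ and hence $\mathbb E(J-L)_+\le1$. The event
$$E=\big\{\mathbb E[J\mid U]\le L+\sqrt d\,\big\}$$
therefore fails with probability at most $d^{-1/2}$.

Apply (7), at step $a-1$, to $\mathbf 1_Ef_p(U,z_p)$. Under $\mathbb P_0$, the vector $z_p$ has law $\nu$ and is independent of $U$. Thus (9) gives
$$\sum_p\mathbb E\big[\mathbf 1_{G_{a-1}}f_p(U,z_p)\big]\le\frac{2\alpha(L+\sqrt d)}d+\frac md+mk\delta+\frac m{\sqrt d}.$$
Combining this with (8) proves the lemma. ∎

*Proof of Proposition 5.4.* Let $M_a=\mathbb E_a[\mathbf 1_{G_a}Q_a]$. On $G'_a\setminus G_a$ we have $Q_a>q$, so Lemma 5.7 gives
$$q\,\mathbb P_a(G'_a\setminus G_a)\le M_{a-1}-M_a+60\,\alpha L/d+Cmk\delta.$$
Lemma 5.6 also gives $\mathbb P_a(G'_a)\ge\mathbb P_{a-1}(G_{a-1})-\delta$. Summing over $a$, with $M_0=0$ and $M_k\ge0$, yields
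$$\mathbb P_k(G_k^c)\le k\delta+\frac kq\Big(\frac{60\,\alpha L}d+Cmk\delta\Big)\le C\ell\Big(\frac{k\alpha\beta L}d+d^{-1/20}\Big).$$
By (7), every event $\mathcal E$ determined by $\Pi$ satisfies
$$\mathbb P_k(\mathcal E)\le\mathbb P_0(\mathcal E)+k\delta+\mathbb P_k(G_k^c).$$
This proves the total variation bound.

For the second conclusion, note that the later indices $v_{a+1},\dots,v_k$ have the same conditional law given $\mathcal F_a$ under $\mathbb P_a$ and $\mathbb P_{a-1}$. The density of $\mathbb P_k$ relative to $\mathbb P_0$ on $\mathcal F_k$ is therefore the product of the $k$ ratios $r$ in (1). On $G_k$, it is at most $e^{2k}$.

Under $\mathbb P_0$, the set $S$ is independent of $\Pi$. A set of at most $\sqrt d$ coordinates computed from $\Pi$ then contains $k/10$ elements of $S$ with probability at most $2^kd^{-k/20}$. Under $\mathbb P_k$, this probability is at most $\mathbb P_k(G_k^c)+(2e^2d^{-1/20})^k$. ∎

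### 5.3 Proof of Theorem 4.5

**Merging machines.** Let $c_1$ be a small absolute constant, take $c\le c_1/4$, and put $b_0=\lfloor c_1/(\theta^2\ell^3)\rfloor$. Each machine holds at most $b_0/2$ samples. Merge the machines into groups holding between $b_0/2$ and $b_0$ samples, with one possibly smaller group. Add unused samples until every group has exactly $b_0$. The protocol is still a protocol for these $m\le n$ groups, and $mb_0\le2n+b_0$.

**The kernel.** Let $\nu=\nu_1^{b_0}$ and $\gamma=\gamma_1^{b_0}$, where $\gamma_1$ is the uniform law on signs or $N(0,1)$. In the two models, the true kernel is respectively
$$K_0(\zeta,y)=\prod_j(1+\zeta_jy_j)\qquad\text{and}\qquad K_0(\zeta,y)=e^{\langle\zeta,y\rangle-\|\zeta\|^2/2}.$$
In both cases, $\log K_0$ is affine in $y$ on the support of $\gamma$. It differs from $\langle\zeta,y\rangle$ by at most $\tau^2:=b_0\theta^2\le c_1/\ell^3$. Define $K$ by clipping $K_0$ to $[1-\kappa/2,1+\kappa/2]$ and normalizing in $y$.

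Clipping has no effect unless $|\langle\zeta,y\rangle|>\kappa/4$. For fixed $\zeta$ and $y\sim\gamma$, this has probability at most $2e^{-\kappa^2/(32\tau^2)}\le d^{-12}$ when $c_1$ is small. Also, $\int(K_0-1)^2\,d\gamma\le e^{\tau^2}-1\le1$. By Cauchy–Schwarz, the normalizing factor is within $d^{-6}$ of one. Thus (K1) holds and
$$\sup_\zeta\|K(\zeta,\cdot)-K_0(\zeta,\cdot)\|_{L^1(\gamma)}\le d^{-5}.\tag{10}$$
Replacing $K_0$ by $K$ changes the planted law by at most $mkd^{-5}$ in total variation.

In the sign model, the same argument applies to fixed $y$ and $\zeta\sim\nu$, using Hoeffding's inequality. It gives
$$\sup_y\|K(\cdot,y)-K_0(\cdot,y)\|_{L^1(\nu)}\le d^{-5}.\tag{11}$$

We also need an elementary inequality. Let $f_0$ be a probability density, with relative entropy $\mathrm{KL}(f_0)$ from the base probability measure, and let $0\le f\le3/2$. Then
$$\int(f-1)^2\le5\int(\sqrt f-1)^2\le10\,\|f-f_0\|_1+10\,\mathrm{KL}(f_0).\tag{12}$$

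**Condition (K3).** Draw $\zeta\sim\pi$, and then draw $y$ with density $K_0(\zeta,\cdot)$. Let $f_0$ be the resulting density of $y$. Given $\zeta_{<j}$, the variable $y_j$ is independent of $y_{<j}$. By the chain rule and convexity,
$$\mathrm{KL}(f_0)\le\sum_j\mathbb E\,\chi^2\big(\mathrm{law}(y_j\mid\zeta_{<j})\,\|\,\gamma_1\big).$$
Write $\bar\zeta_j=\mathbb E[\zeta_j\mid\zeta_{<j}]$. In the sign model, the $j$-th divergence equals $\bar\zeta_j^2$. In the Gaussian model, it equals $\mathbb E[e^{\zeta_j\zeta_j'}\mid\zeta_{<j}]-1\le\bar\zeta_j^2+\theta^4$, where $\zeta_j'$ is a conditionally independent copy.

Pinsker's inequality and the chain rule give $\sum_j\mathbb E\bar\zeta_j^2\le2\theta^2\,\mathrm{KL}(\pi\|\nu)$. By (10) and (12), condition (K3) holds with $\beta=20\theta^2$, provided the additive error is at most $\kappa/m$. That error is $10d^{-5}$, plus $10b_0\theta^4$ in the Gaussian model. The assumption $n\le c/(\theta^4\ell)$ makes it small enough.

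**Condition (K2), sign model.** Reverse the channel. Draw $y\sim\omega$, and then draw each $\zeta_j$ independently from $(1+ty_j)\,\nu_1(dt)$. The density of $\zeta$ relative to $\nu$ is $f_0=\int K_0(\cdot,y)\,\omega(dy)$. The preceding argument gives
$$\mathrm{KL}(f_0)\le\theta^2\sum_j\mathbb E\big(\mathbb E[y_j\mid y_{<j}]\big)^2\le2\theta^2\,\mathrm{KL}(\omega\|\gamma).$$
By (11) and (12), condition (K2) holds with $\alpha=20\theta^2$.

**Condition (K2), Gaussian model.** For $\zeta=0$ we have $K=1$. Otherwise, $K(\zeta,y)$ depends on $y$ only through its projection on $u=\zeta/\|\zeta\|$. Pinsker's inequality gives
$$\Big(\int K(\zeta,\cdot)\,d\omega-1\Big)^2\le2\kappa^2\,\mathrm{KL}(\omega_u\|\gamma_1).$$
The law $\nu$ is invariant under signed permutations, and the average of $uu^\top$ over this group is $I/b_0$. Lemma 5.3 gives (K2) with $\alpha=2\kappa^2/b_0\le C\theta^2\ell$.

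In both models $\alpha\beta\le C\ell\theta^4$, so Proposition 5.4 completes the proof. ∎

### 5.4 Proofs of the Lower Bounds

**Proof of Theorem 4.1.** Put $\phi=36A^2\epsilon\le1$ and $\chi=1/(3600A^2)$. Take the sign model with sparsity $s$ and
$$z=\begin{cases}1/\sqrt s&\text{with probability }1-\chi,\\-(1-\chi)/(\chi\sqrt s)&\text{with probability }\chi.\end{cases}$$
This law has mean zero, and we may take $\theta=1/(\chi\sqrt s)$.

Declare each of the $n$ positions *active* independently with probability $\phi$. An active position holds a sample of the sign model divided by $\sqrt{2\phi}$. Every other position holds zero. In the planted case, call the active samples with $z<0$ outliers.

*The instance is admissible.* An inlier is active with probability $\phi'=\phi(1-\chi)/(1-\phi\chi)\in[\phi/2,\phi]$. Its second-moment matrix is at most
$$\frac{\phi'}{2\phi}\Big(I+\frac1s\mathbf 1_S\mathbf 1_S^\top\Big)\preceq I.$$
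Its central third absolute moments are at most $8\phi(2\phi)^{-3/2}\le\epsilon^{-1/2}$. Its mean has $s$ equal nonzero entries and norm
$$\phi'/\sqrt{2\phi}\ge\sqrt{\phi/8}>2A\sqrt\epsilon.$$
Each entry therefore exceeds $\sqrt{\epsilon/s}\ge\rho\sqrt\epsilon$, so the inlier law lies in $\mathcal P$. The null law has mean zero and also lies in $\mathcal P$.

Each sample is an outlier with probability $\phi\chi=\epsilon/100$. By Markov's inequality, an adversary can reproduce the planted data except with probability $0.01$. The test $\|\hat\mu\|_2>A\sqrt\epsilon$ thus shows that the planted and null transcripts are at distance at least $1/3-0.01$.

*The transcripts are close.* Let $t$ be the integer part of the local sample limit in Theorem 4.5. Then $t\ge c's/\ell^3\ge c'\ell^2$ for some $c'=c'(A)$. We also have $t\ge2e\phi b$ when the constant in Theorem 4.1 is small. The probability that some machine has at least $t$ active positions is at most
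$$\frac nb\Big(\frac{e\phi b}t\Big)^t\le e\phi n\,2^{1-t}\le0.01.$$
With probability at least $0.99$, there are at most $100\phi n\le d^{1/20}$ active positions in total.

Conditionally on any activity pattern satisfying both bounds, Theorem 4.5 applies. Hence $\Delta+0.02\ge1/3-0.01$. Since $s\theta^4=1/(\chi^4s)$, this gives $L\ge csd/\ell^2$. ∎

**Proof of Corollary 4.3.** We convert signs to Gaussians locally, as in average-case reductions [BB20]. Let $w=3r/\sqrt k$ and $H=20w\sqrt\ell$.

The density of $N(w,1)$ relative to $N(0,1)$ lies in $[1-H/2,1+H/2]$ on $|x|\le5\sqrt\ell$. Clip it to this interval and normalize. The result is a density $f$ with $|f-1|\le H$, within $d^{-5}$ of the original in $L^1$.

Replace each sign $y$ by an independent draw with density $1+y(f-1)/H$ relative to $N(0,1)$. A sign with mean $0$ becomes a standard Gaussian, and a sign with mean $H$ acquires density $f$.

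Use the sign model in which $z=H$ with probability $1-\chi$ and $z=-H(1-\chi)/\chi$ otherwise, where $\chi=\epsilon/100$. The null becomes $N(0,I)$. The planted data are within total variation $0.01+nkd^{-5}$ of an $\epsilon$-corrupted sample from $N(w\mathbf 1_S,I)$, whose mean has norm $3r$. The test $\|\hat\mu\|_2>r$ separates the two cases. Theorem 4.5 with $\theta^2=H^2/\chi^2=\Theta(\ell/k)$ gives the claim. ∎

**Proof of Theorem 4.4, part 1.** Sparse PCA is the Gaussian model with $z\sim N(0,\lambda/k)$. Conditioning every latent value on $z^2\le\theta^2:=2\lambda\ell/k$ changes the law of the data by at most $2n/d$. The hypotheses of Theorem 4.5 then hold, and a successful test requires
$$L\ge\frac{cd}{k\theta^4\ell^2}=\frac{ckd}{4\lambda^2\ell^4}.\qquad∎$$

## 6 Conclusion

In sufficiently high dimension, we determined the communication cost of robust sparse mean estimation up to logarithmic factors, for $b\ge1/\epsilon$ and until one machine can locate the support. Averaging blocks of about $1/\epsilon$ samples is essentially the only useful compression. A strong signal reduces the number of blocks needed, whereas interaction and local computation do not reduce the cost. Natural next questions are how small the dimension can be, and what sparse PCA costs when $k/\lambda\ll b\ll k/\lambda^2$.

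## Appendix A. Matching Protocols

These protocols adapt known estimators and are not all computationally efficient.

**Proof of Theorem 4.2.** Each machine divides its samples into blocks of size $B=\lfloor10^{-4}/\epsilon\rfloor$. There are at least $n/(2B)$ blocks, and at most a fraction $2\cdot10^{-4}$ of them are corrupted. Put $r_0=10/\sqrt B+\sqrt\epsilon=O(\sqrt\epsilon)$.

For an integer $t=O(k)$, choose $J=\lceil Ct\ell\rceil$ distinct blocks at random. Their owners post the block means, clipped to $[-2d,2d]$ and rounded to precision $\sqrt\epsilon/d$. This costs $\tilde O(td)$ bits. By Chebyshev's inequality, clipping alters a clean block mean with probability at most $1/d$. With probability at least $0.99$, at most $J/10$ chosen blocks are therefore corrupted or clipped.

In a fixed unit direction, a clean block mean deviates from $\mu$ by more than $10/\sqrt B$ with probability at most $0.01$. Slabs with $t$-sparse normals have VC dimension $O(t\ell)$. By Lemma 5.2, with probability at least $0.99$, every $t$-sparse unit direction has at most $J/10$ such deviations.

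On these two events, the median $M(u)$ of the posted projections satisfies
$$|M(u)-\langle\mu,u\rangle|\le r_0\qquad\text{for all $t$-sparse unit }u.\tag{13}$$
Any $\tilde\mu$ satisfying the same inequalities is within $2r_0$ of $\mu$ in Euclidean norm on every set of $t$ coordinates.

*Part 1.* Let $t=\lfloor16r_0^2/(\rho^2\epsilon)\rfloor+1$. If $\rho=0$ or $t>k$, then $s=\Omega(k)$. In this case, use (13) with sparsity $2k$ and output a feasible $k$-sparse vector.

Otherwise $t=O(s)$. Compute a feasible $\tilde\mu$ for (13), and set $\mathcal I=\{i:|\tilde\mu_i|\ge\rho\sqrt\epsilon/2\}$. Fewer than $t$ coordinates have error at least $\rho\sqrt\epsilon/2$. These include all false inclusions and all omissions, so $|\mathcal I|\le2k$. Every omitted coordinate satisfies $|\mu_i|\le2|\mu_i-\tilde\mu_i|$, so the omitted part of $\mu$ has norm at most $4r_0$.

Repeat the procedure with sparsity $2k$, posting only the coordinates in $\mathcal I$. Since (13) is uniform over directions, it applies to this data-dependent set. It estimates $\mu$ on $\mathcal I$ within $2r_0$. The total cost is $\tilde O(sd+k^2)=\tilde O(sd)$.

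*Part 2.* If $b\ge Cs\ell/\epsilon$, take all first-stage blocks from one random machine. The expected corrupted fraction is unchanged. That machine runs the first stage privately and posts only $\mathcal I$ or the sparse estimate, so the total cost is $\tilde O(k^2)$. If $b\ge Ck\ell/\epsilon$, it computes a $k$-sparse estimate directly and posts it in $\tilde O(k)$ bits.

*Part 3.* Form $O(\ell)$ groups of $\lceil k/\epsilon\rceil$ consecutive samples. Each machine posts a rounded partial sum for every group it meets. This uses $O(\ell(1+k/(\epsilon b)))$ vectors. With high probability, the coordinatewise median of the group means has $\ell_\infty$-error $O(\sqrt{\epsilon/k})$. Keeping its $k$ largest entries in magnitude gives $\ell_2$-error $O(\sqrt\epsilon)$. ∎

**Proof of Theorem 4.4, parts 2 and 3.** For part 2, post $Ck\ell/\lambda^2$ samples with $O(\ell)$ bits per entry. Reject the null if, for some $k$-set $S'$, the empirical second moment in direction $\mathbf 1_{S'}/\sqrt k$ exceeds $1+\lambda/2$. The chi-square tail bound and a union bound over at most $d^k$ sets show that this test succeeds.

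For part 3, choose $\min\{d,\lceil10d/k\rceil\}$ coordinates at random. They meet $S$ with probability at least $1-e^{-10}$. The machines holding the first $Ck^2\ell/\lambda^2$ samples post their rounded sums of squares on these coordinates. Following diagonal thresholding [JL09], reject the null if some empirical second moment exceeds $1+\lambda/(2k)$. The same tail bound shows that the test succeeds, and its cost is $\tilde O(kd/(\lambda^2b))$. ∎
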